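\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3.2mm}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\ee}{{\rm e}}
\newcommand{\J}{{\mathsf J}}
\newcommand{\Hp}{{\mathsf H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Multiplicative transitions at the stability boundary]{Recurrence and transience of drainable infinite-server\\ networks with multiplicative transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fiems, Mandjes and Patch proved that a Markov-modulated network of infinite-server queues with multiplicative transitions is ergodic if its first-moment equations are stable. The exact condition is that a Lyapunov exponent $\gamma$ be negative, and the network is transient if $\gamma>0$. Our main result settles the boundary case $\gamma=0$ for all drainable networks, a class that contains every network whose routing is open in at least one environmental state. Such a network is null recurrent if $\theta\leqslant1$ and transient if $\theta>1$, where $\theta$ is the persistence exponent of an associated Brownian last-passage process. The matrices need not be positive, irreducible or invertible. We make the criterion explicit for two queues in parallel or in tandem, and show by an example that drainability cannot be omitted.

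\vb

\noindent{\sc Keywords.} Infinite-server networks $\circ$ multiplicative transitions $\circ$ null recurrence $\circ$ random matrix products $\circ$ last-passage percolation
\end{abstract}

\maketitle

\section{Introduction}

An ordinary open network of infinite-server queues is stable under any load, since clients never wait for each other. This changes once the content of a queue can be copied. Fiems, Mandjes and Patch \cite{FMP} introduced networks in which, at the jumps of a Markovian environment, the population vector $\bs m$ is replaced by $A\bs m$ for a nonnegative integer matrix $A$. Such transitions can erase, relocate or replicate entire queues. The stability result \cite[Prop.~3]{FMP} states that the network is ergodic if $\omega<0$, where $\omega$ is the spectral abscissa of the matrix in the differential equations for the mean population.

\vb

{\it Scope, object of study.} We ask when the network is positive recurrent, null recurrent or transient. The number $\omega$ cannot decide this, because the mean may be dominated by rare paths of the environment. The relevant quantity is the growth rate $\gamma\leqslant\omega$ along a typical path. The difficulty lies at $\gamma=0$. There, several parts of the network may be critical at once, they may feed each other, and their fluctuations are correlated through the environment. The network empties only when all of them are small at the same time.

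\vb

{\it Contributions.} (i)~For every network we show that $\gamma<0$ is necessary and sufficient for ergodicity, and that $\gamma>0$ implies transience (Prop.~\ref{stab}).

(ii)~The main result, Thm.~\ref{main}, completes the classification for {\it drainable} networks. These are the networks in which the environment can, with positive probability, shrink the mean offspring of the clients present by an arbitrarily large factor. When $\gamma=0$ we construct a Brownian last-passage process $L$ from the model. If the network is drainable, then $L$ stays below level one until time $t$ with probability $t^{-\theta+o(1)}$, for some $\theta\geqslant\frac12$. We prove that the network, started empty, is empty at time $t$ with a probability between $ct^{-\theta}$ and $t^{-\theta+o(1)}$. A drainable network is therefore
\[
\begin{array}{ll}
\text{positive recurrent}&\text{if }\gamma<0,\\
\text{null recurrent}&\text{if }\gamma=0\text{ and }\theta\leqslant1,\\
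\text{transient}&\text{if }\gamma=0\text{ and }\theta>1,\text{ or if }\gamma>0.
\end{array}
\]
The borderline value $\theta=1$ is included; it already occurs for two independent critical queues.

(iii)~If a drainable network has two critical components, we reduce the condition $\theta\leqslant1$ to a linear inequality between their covariances.

\vb

{\it Literature.} The network is a multitype branching process with immigration in a random environment. Key \cite{Key} proved that such processes have a limit law when $\gamma<0$; see also Roitershtein \cite{Roi}. The sufficiency in (i) is thus essentially known, and the necessity is the analogue of a theorem of Bougerol and Picard \cite{BP} on affine recursions. Related reaction networks are treated in \cite{CHX} for fast and slow environments.

For $\gamma=0$, recurrence has been studied for branching processes with one type \cite{Bau,IJ}, for scalar affine recursions \cite{BBE}, and for matrix recursions under positivity or similar conditions \cite{ABP,BPP}; see also \cite{GMX}. In those settings the logarithm of the matrix product behaves like a single random walk, which corresponds to $\theta=\frac12$. Failure, rerouting and replication matrices generally violate such conditions. The closest results involving several random walks are those of Cygan and Kloas \cite{CK} and Peign\'e and Woess \cite{PW}, who link the recurrence of multidimensional Lindley recursions to exit times from cones \cite{DW}. Our criterion for two parallel components is the counterpart of the one in \cite{PW}. In those recursions the coordinates do not feed each other. We know of no earlier criterion that covers general zero patterns.

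Several of our tools have precedents. Brownian last-passage processes appear in the work of Glynn and Whitt \cite{GW} on queues in series. Inequality \eqref{ric} is a multitype bound in the spirit of Agresti \cite{Agr}. Aurzada and Dereich \cite{AD} combine strong approximation with a Cameron--Martin shift to estimate persistence probabilities. That method loses a factor $t^{o(1)}$, which we have to avoid in the lower bound in order to decide the case $\theta=1$.

\vb

{\it Organization.} Section~\ref{ana} describes the model and proves the classification. Section~\ref{ex} evaluates the criterion for specific networks, and Section~\ref{disc} lists what remains open.

\section{Analysis}\label{ana}

We first compare the population with a product of random matrices, which suffices when $\gamma\ne0$. For $\gamma=0$ we then approximate the product by a Brownian functional. Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

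\subsection{Model}
We use the model of \cite{FMP}. There are $N$ queues, with population vector $\bs M(t)$ and total population $|\bs M(t)|$. The process $X(t)$ is an irreducible Markov chain on $\{1,\ldots,I\}$ with stationary distribution $\bs\pi$. While $X(t)=i$, three kinds of events occur.
\begin{itemize}
\item[$\circ$] Clients arrive at queue $n$ at rate $\lambda_n^{(i)}$. We assume that not all arrival rates vanish, and put $\bar\lambda:=\max_i\sum_n\lambda_n^{(i)}$.
\item[$\circ$] Each client in queue $n$ moves to queue $n'$ at rate $\mu_{nn'}^{(i)}$, where $n'=0$ means that the client leaves.
\item[$\circ$] At rate $\alpha_{ij}^{(k)}$ the chain $X$ jumps to $j$ and the population $\bs m$ becomes $A_{ij}^{(k)}\bs m$. The matrix $A_{ij}^{(k)}$ has nonnegative integer entries, and $j=i$ is allowed. We call $(i,j,k)$ the {\it label} of this transition. There are finitely many labels.
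\end{itemize}
The {\it environment} $\mathscr X$ is the path of $X$ together with the transition epochs and labels. A transition with matrix $A$ replaces each client in queue $n$ by $A(n',n)$ children in queue $n'$, for every $n'$. Given $\mathscr X$, the families of different clients evolve independently.

Call $(n,i)$ {\it accessible} if an initially empty network can have a client in queue $n$ while $X=i$. Descendants of clients at accessible pairs stay at accessible pairs. We consider only states in which all clients are at accessible pairs, and delete the other rows and columns from all matrices. Matrices may therefore be rectangular. The norm $\|\cdot\|$ of a nonnegative matrix is its largest column sum; for a row vector this is its largest entry, and for an empty matrix it is zero. Fix $a\geqslant2$ with $\|A_{ij}^{(k)}\|\leqslant a$ for all labels.

Let $\mathscr M_i$ have entry $\mu_{nn'}^{(i)}$ at position $(n',n)$ for $n'\ne n$, and minus the total departure rate from queue $n$ at position $(n,n)$. Let $\Phi(0)$ be the identity, let $\Phi'(t)=\mathscr M_{X(t)}\Phi(t)$ between transitions, and replace $\Phi$ by $A\Phi$ at a transition with matrix $A$. Given $\mathscr X$, the descendants at time $t$ of an initial population $\bs m$ have mean $\Phi(t)\bs m$. By the subadditive ergodic theorem \cite{Kin},
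\[
\gamma:=\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|\in[-\infty,\infty)
\]
exists almost surely and is constant. The mean equations \cite[Prop.~2]{FMP} give $\E\|\Phi(t)\|\leqslant\ee^{\omega t+o(t)}$, so that $\gamma\leqslant\omega$ by Jensen's inequality.

The network is {\it drainable} if for every $\varepsilon>0$ there is a $t$ with $\Pb(\|\Phi(t)\|<\varepsilon)>0$. This holds if, in some state $i$, the exit can be reached from every queue along positive rates $\mu^{(i)}_{nn'}$, since then $\ee^{t\mathscr M_i}\to0$. The network is {\it recurrent} if, from every initial state, it is almost surely empty at arbitrarily large times. It is {\it null recurrent} if in addition it has no stationary distribution. It is {\it transient} if $|\bs M(t)|\to\infty$ almost surely from every initial state.

\subsection{Generating functions}
In this subsection we look backwards in time and bound the generating function of the population in terms of a matrix product.

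Choose $r$ larger than the total transition rate of every state of $X$, and add self-transitions with identity matrix so that all total rates equal $r$. The transition epochs then form a Poisson process of rate $r$, independent of the successive labels. Let the environment be stationary on the real line, let $-T_1>-T_2>\cdots$ be the negative epochs, and put $T_0:=0$. Write $X_k$ for the state on $(-T_{k+1},-T_k)$, $A_k$ for the matrix applied at $-T_k$, and $\tau_k:=T_k-T_{k-1}$. {\it Step $k$} consists of $\tau_k$ and the label at $-T_k$. The steps form a stationary ergodic sequence. Given $X_k$, the steps with index above $k$ are independent of the first $k$ steps. Define
\[
G_k:=\ee^{\tau_k\mathscr M_{X_{k-1}}}A_k,\qquad \Pi_{j,k}:=G_{j+1}\cdots G_k,\qquad \Pi_k:=\Pi_{0,k},\qquad\rho_k:=\|\Pi_k\|.
\]
Then $\|G_k\|\leqslant a$. For $T_k<t<T_{k+1}$, the mean matrix from time $-t$ to time $0$ is $\Pi_k\ee^{(t-T_k)\mathscr M_{X_k}}$, and its norm lies between $\rho_{k+1}/a$ and $\rho_k$. For fixed $t$ this mean matrix has the law of $\Phi(t)$. Hence
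\begin{equation}\label{gam}
\frac\gamma r=\lim_{k\to\infty}\frac{\log\rho_k}k=\inf_{k\geqslant1}\frac{\E\log\rho_k}k\qquad\text{a.s.}
\end{equation}
Likewise, in a drainable network there is for every $\varepsilon>0$ a $k$ with $\Pb(\rho_k<\varepsilon)>0$.

Let $M^{(k)}$ be the number of clients at time $0$ that descend from arrivals in $(-T_k,0]$. If $T_k$ is replaced by a fixed $t$, this number has the law of $|\bs M(t)|$ for a network started empty with $X(0)\sim\bs\pi$. Put
\[
U_k:=\sum_{j=0}^{k-1}\tau_{j+1}\rho_j,\qquad V_k:=\sum_{j=0}^k\rho_j.
\]
Given $\mathscr X$, an arrival in $(-T_{j+1},-T_j)$ has on average at most $\rho_j$ descendants at time $0$, and the number of surviving families is Poisson. Therefore
\begin{equation}\label{easy}
\E(M^{(k)}\mid\mathscr X)\leqslant\bar\lambda U_k,\qquad \Pb(M^{(k)}=0\mid\mathscr X)\geqslant\ee^{-\bar\lambda U_k}.
\end{equation}
For a bound in the other direction, fix $s\in(0,1]$. Let $D_k(n)$ be the number of descendants at time $0$ of a client in queue $n$ just before $-T_k$. Let $\bs u_k$ be the row vector with entries $u_k(n):=\E(1-(1-s)^{D_k(n)}\mid\mathscr X)$, where $0^0:=1$.

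\begin{lemma}\label{gf}
For all $k\geqslant0$,
\begin{equation}\label{ric}
a\sum_{j=0}^k\|\bs u_j\|\geqslant\log(1+asV_k).
\end{equation}
Moreover, there are constants $k_0,c,C$, not depending on $s$, such that for all $k\geqslant0$ and $x\geqslant1$,
\begin{equation}\label{hard}
\E\big((1-s)^{M^{(k+k_0)}};\ sV_k>x\big)\leqslant Cx^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bs w:=\bs u_k\ee^{\tau_{k+1}\mathscr M_{X_k}}$ and $y:=(\bs u_kG_{k+1})(n)\leqslant a\|\bs u_k\|$. By the conditional independence of families,
\[
u_{k+1}(n)=1-\prod_{n'}(1-w(n'))^{A_{k+1}(n',n)}\geqslant1-\ee^{-y}\geqslant\frac y{1+y}\geqslant\frac y{1+a\|\bs u_k\|}.
\]
With $Q_k:=\prod_{j<k}(1+a\|\bs u_j\|)$, induction gives $Q_k\bs u_k\geqslant s\bs1^{\rm T}\Pi_k$. It follows that $Q_{k+1}-Q_k=aQ_k\|\bs u_k\|\geqslant as\rho_k$. Thus $Q_{k+1}\geqslant1+asV_k$, which implies \eqref{ric}.

Since arrivals are conditionally Poisson, $\E((1-s)^{M^{(k)}}\mid\mathscr X)=\ee^{-\Xi_k}$. Here $\Xi_k$ is the conditional mean of the sum of $1-(1-s)^D$ over all arrivals in $(-T_k,0]$, with $D$ the size of the arrival's family at time $0$. Both $\Xi_k$ and $\bs u_k$ are determined by the first $k$ steps.

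For each accessible $(n,i)$ there is a finite sequence of labels along which an arrival can have a descendant at $(n,i)$. Restricting the holding times to $[1,2]$, we find $k_0$ and $\delta\in(0,1)$ with the following property. Given the first $j$ steps, and for $n$ maximizing $u_j(n)$, with probability at least $\delta$ the steps $j+1,\ldots,j+k_0$ are such that on average at least $\delta$ of their arrivals have a descendant in queue $n$ just before $-T_j$. On that event $\Xi_{j+k_0}-\Xi_j\geqslant\delta\|\bs u_j\|$. Consequently,
\[
\E\big(\ee^{-(\Xi_{j+k_0}-\Xi_j)}\mid\text{first $j$ steps}\big)\leqslant1-\delta\big(1-\ee^{-\delta\|\bs u_j\|}\big)\leqslant\ee^{-\delta^2\|\bs u_j\|/2}.
\]
Iteration gives $\E\exp(-\Xi_{k+k_0}+\frac12\delta^2\sum_j\|\bs u_j\|)\leqslant1$, where $j\leqslant k$ runs through any one residue class modulo $k_0$. If $sV_k>x$, then by \eqref{ric} one of these $k_0$ sums is at least $(\log x)/(ak_0)$. This proves \eqref{hard}.
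\end{proof}

\subsection{Stability}
The following proposition needs no drainability.

\begin{proposition}\label{stab}
{\rm(i)} If $\gamma<0$, there is a unique stationary distribution. Started from $(\bs m,i)$, the law of $(\bs M(t),X(t))$ is within $C(1+|\bs m|)\ee^{-ct}$ of it in total variation.

{\rm(ii)} If $\gamma\geqslant0$, there is no stationary distribution.

{\rm(iii)} If $\gamma>0$, the network is transient.
\end{proposition}

\begin{proof}
(i) The variable $\log\|\Phi(t)\|$ is at most $\log a$ times a Poisson variable with mean $rt$. By Fatou's lemma there is a $t_0$ such that $\E_i\log\|\Phi(t_0)\|<0$ for every initial state $i$ of $X$. Since $(x^p-1)/p$ decreases to $\log x$ as $p\downarrow0$, there is a $p\in(0,1]$ with $\max_i\E_i\|\Phi(t_0)\|^p<1$. The function $t\mapsto\max_i\E_i\|\Phi(t)\|^p$ is submultiplicative and locally bounded, so it decays exponentially. A family therefore survives for a time $t$ with probability at most $\max_i\E_i\min(1,\|\Phi(t)\|)\leqslant C\ee^{-ct}$.

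It follows that only finitely many families founded in $(-\infty,0]$ are alive at time $0$, which yields a stationary distribution. It also follows that, with probability at least $1-C(1+|\bs m|)\ee^{-ct}$, all clients at time $t$ descend from arrivals after $t/2$. In the stationary network the same holds with probability at least $1-C\ee^{-ct}$. The joint law of $X(t)$ and the population generated by these arrivals depends only on the law of $X(t/2)$, which is exponentially close to $\bs\pi$.

(ii) Suppose that a stationary distribution exists, and take $s=1$. The network started empty is dominated by the stationary one, so $M^{(\infty)}:=\lim_kM^{(k)}$ is finite. The number of its families is conditionally Poisson with mean $\Xi_\infty$. Hence $\Xi_\infty<\infty$ and $\Pb(M^{(\infty)}=0\mid\mathscr X)>0$ almost surely. By \eqref{hard}, $\Pb(M^{(\infty)}=0,V_\infty=\infty)=0$. Thus $V_\infty<\infty$, and $\rho_k\to0$, almost surely.

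Now $h(x):=\max_i\Pb(\sup_k\rho_k>x\mid X_0=i)$ tends to zero. When $\rho_k$ first exceeds $x\geqslant1$ it is at most $ax$, so $h(axy)\leqslant h(x)h(y)$ for $x,y\geqslant1$. Hence $h$ decays at least polynomially, and $\log^+\sup_k\rho_k$ is integrable. Fatou's lemma gives $\E\log\rho_k\to-\infty$, and then $\gamma<0$ by \eqref{gam}.

(iii) Take $s=1$. By \eqref{gam} and \eqref{ric}, $a\sum_{j\leqslant k}\E\|\bs u_j\|\geqslant k\gamma/r$, so $\E\|\bs u_j\|$ does not tend to zero. A family started at some accessible pair therefore lives forever with positive probability. By accessibility, the conditional probability that an immortal family is founded after time $t$, given the history up to $t$, is bounded away from zero. By L\'evy's zero-one law, for every $T$ such a family is almost surely founded after $T$. Hence $|\bs M(t)|\to\infty$.
\end{proof}

\begin{remark}{\em The proof of (i) does not use accessibility, so it also applies if no rows and columns are deleted. Since $\gamma\leqslant\omega$ in that case too, (i) contains \cite[Prop.~3]{FMP}.}\hfill$\Diamond$\end{remark}

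\subsection{Blocks and strands}
In the rest of this section $\gamma=0$. We cut the product $\Pi_k$ into independent factors whose zeros are always in the same positions. The {\it pattern} of a nonnegative matrix is the 0--1 matrix that marks its positive entries. Patterns are multiplied in Boolean arithmetic.

\begin{lemma}\label{blocks}
There are random indices $0\leqslant\sigma_0<\sigma_1<\cdots$ and a pattern $\J=\J^2$ with the following properties. Here block $0$ consists of the steps in $(0,\sigma_0]$, and block $l\geqslant1$ of the steps in $(\sigma_{l-1},\sigma_l]$.
\begin{itemize}
\item[(i)] The blocks are independent, those with $l\geqslant1$ are identically distributed, and their lengths have exponential tails.
\item[(ii)] Each $B_l:=\Pi_{\sigma_{l-1},\sigma_l}$, $l\geqslant1$, has pattern $\J$.
\item[(iii)] A column of $\Pi_{\sigma_1}$ is nonzero if and only if that column of $\J$ is nonzero.
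\item[(iv)] If the network is drainable, then for every $\varepsilon>0$ there is an $l$ with $\Pb(\|B_1\cdots B_l\|<\varepsilon)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The pattern of $G_k$ depends only on the label of step $k$. Fix a state $i_0$. A {\it loop} is a nonempty sequence of labels that has positive probability and leads the chain $(X_k)$ from $i_0$ to $i_0$. The patterns of the products along loops form a finite semigroup $\mathcal S$, in which every element has an idempotent power. Choose an idempotent $\J$ that minimizes the size of $\J\mathcal S\J$. We use the classical fact that
\begin{equation}\label{group}
\text{for every $\Hp\in\mathcal S$, some power of $\J\Hp\J$ equals $\J$.}
\end{equation}
Indeed, let $\mathsf F$ be an idempotent power of $\J\Hp\J$. Then $\mathsf F\mathcal S\mathsf F\subseteq\J\mathcal S\J$, so these sets are equal. Hence $\J\in\mathsf F\mathcal S\mathsf F$, and $\J=\mathsf F\J=\mathsf F$.

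Fix a loop $w$ with pattern $\J$, of length $d$. Say that $w$ occurs at $k$ if the steps $k+1,\ldots,k+d$ carry the labels $w$. Let $\sigma_0$ be the first index at which $w$ occurs. Let $\sigma_l$ be the first $k\geqslant\sigma_{l-1}+d$ such that $w$ occurs at $k$ and $\Pi_{\sigma_{l-1},k}$ has pattern $\J$.

Every block with $l\geqslant1$ starts with $w$. An unfinished block can therefore be completed as follows: return to $i_0$, append $w$ to obtain a pattern $\J\Hp\J$, append if necessary a loop that turns this into $\J$, as \eqref{group} allows, and append $w$ again. Since $\mathcal S$ is finite, this continuation has bounded length and probability bounded away from zero. So the block lengths have exponential tails, and clearly the same holds for $\sigma_0$. The indices $\sigma_l+d$ are stopping times at which the chain is in $i_0$, so the label sequences between them are i.i.d.\ and independent of the labels up to $\sigma_0+d$. The labels of a block are obtained from such a sequence by moving its final $w$ to the front. Holding times are independent of labels, and (i) and (ii) follow.

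For (iii), let $\Hp_0$ be the pattern of $\Pi_{\sigma_0}$. Prefixing a path from $i_0$ to $X_0$ gives an element $\Hp=\Hp_1\Hp_0$ of $\mathcal S$. By \eqref{group}, $\J$ is a left multiple of $\Hp_0\J$, which is the pattern of $\Pi_{\sigma_1}$. So each of $\J$ and $\Hp_0\J$ is a left multiple of the other, and they have the same zero columns.

For (iv), follow the first occurrence of $w$ by a connecting path of bounded length, and then by steps whose product has norm below $\varepsilon'$. Apply the above continuation twice, so that some $\sigma_l$ falls a bounded number of steps after the inserted part. With positive probability, $\|B_1\cdots B_l\|\leqslant C\varepsilon'$ for some $l$, where $C$ does not depend on $\varepsilon'$.
\end{proof}

Only (i)--(iv) are used below. In particular, if $I=1$ and all $G_k$ have the same idempotent pattern, we may take $\sigma_l=l$.

Positive entries of $G_k$ lie between $c\min(1,\tau_k)^N\ee^{-C\tau_k}$ and $a$. Let $\Delta_l$ be a sufficiently large constant times the sum of $1+\tau_k+|\log\tau_k|$ over block $l$. Then $\Delta_l$ has all moments. The norm and the positive entries of $B_l$ lie in $[\ee^{-\Delta_l},\ee^{\Delta_l}]$, also for $B_0:=\Pi_{\sigma_0}$, and
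\begin{equation}\label{Ubound}
U_{\sigma_l}\leqslant\ee^{\Delta_0}+\sum_{j=0}^{l-1}\rho_{\sigma_j}\ee^{\Delta_{j+1}}.
\end{equation}

As $\J^2=\J$, the relation $\J(n,n')=1$ is transitive. Among the queues with $\J(n,n)=1$, call $n$ and $n'$ equivalent if $\J(n,n')=\J(n',n)=1$, and call the equivalence classes {\it strands}. For distinct strands write $b\prec b'$ if $\J=1$ on $b\times b'$. This is a partial order, and it means that $b'$ feeds $b$. There is at least one strand, since otherwise $\J=\J^N=0$ and $\gamma=-\infty$.

The restriction $B_l^b$ of $B_l$ to $b\times b$ is a positive matrix. Let $\bs Y(j,l)$ be the vector with entries
\[
Y_b(j,l):=\log\|B^b_{j+1}\cdots B^b_l\|,\qquad 0\leqslant j\leqslant l.
\]
Two entries in the same column of $B^b_{k+1}\cdots B^b_l$ differ by a factor of at most $\ee^{2\Delta_{k+1}}$. For $j<k<l$ this gives
\begin{equation}\label{defect}
0\leqslant Y_b(j,k)+Y_b(k,l)-Y_b(j,l)\leqslant2\Delta_{k+1}+\log N.
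\end{equation}
We call the middle expression a {\it defect}, and write $\|\cdot\|_p$ for the $L^p$-norm.

\begin{lemma}\label{mom}
There are a vector $\bs g$ and a covariance matrix $\Sigma$ such that, for $m\geqslant1$ and $p\geqslant2$,
\[
\E\bs Y(0,m)=m\bs g+O(1),\qquad\|\bs Y(0,m)-m\bs g\|_p\leqslant C_p\sqrt m,\qquad{\rm Cov}\,\bs Y(0,m)=m\Sigma+O(\sqrt m).
\]
\end{lemma}

\begin{proof}
By \eqref{defect}, $\E Y_b(0,m)$ is subadditive and $\E Y_b(0,m)-C$ is superadditive. This gives the first claim.

Split $(0,jm]$ into $j$ pieces of length $m$ by repeated halving, as evenly as possible. At depth $h\leqslant\log_2j$ there are at most $2^h$ defects. They depend on disjoint sets of blocks and have bounded moments. By the Marcinkiewicz--Zygmund inequality their centered sum has $L^p$-norm at most $C_p2^{h/2}$. After centering, $\bs Y(0,jm)$ thus differs from a sum of $j$ independent copies of $\bs Y(0,m)$ by at most $C_p\sqrt j$ in $L^p$. The case $m=1$ gives the second claim.

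For a unit vector $\bs y$, let $d_m$ be the standard deviation of $\langle\bs y,\bs Y(0,m)\rangle/\sqrt m$. We have just shown that $|d_{jm}-d_m|\leqslant C/\sqrt m$. By symmetry, $|d_j-d_m|\leqslant C/\sqrt m+C/\sqrt j$. So $d_m$ converges with error $O(m^{-1/2})$, and the third claim follows by polarization.
\end{proof}

\subsection{The stability boundary}
We can now state the main result. Call a strand {\it critical} if $g_b=0$; Lemma~\ref{couple} shows that there is at least one. Let $\bs W$ be a driftless Brownian motion with covariance matrix $\Sigma$, and define
\begin{equation}\label{L}
L(t):=\max\sum_{j=1}^m\big(W_{b_j}(t_j)-W_{b_j}(t_{j-1})\big).
\end{equation}
The maximum is over all chains $b_1\prec\cdots\prec b_m$ of critical strands and all times $0=t_0\leqslant\cdots\leqslant t_m=t$. Put
\[
\zeta:=\inf\{t:L(t)=1\},\qquad q(t):=\Pb(\zeta>t),\qquad\bar\sigma:=\E(\sigma_1-\sigma_0).
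\]

\begin{theorem}\label{main}
Suppose that $\gamma=0$ and that the network is drainable. Then the limit
\[
\theta:=-\lim_{t\to\infty}\frac{\log q(t)}{\log t}
\]
exists in $[\frac12,\infty)$, and $\theta\leqslant1$ if and only if $\E\zeta=\infty$. Moreover:
\begin{itemize}
\item[(i)] The network is null recurrent if $\theta\leqslant1$, and transient if $\theta>1$.
\item[(ii)] If $\bs M(0)=\bs0$ and $X(0)\sim\bs\pi$, then for all $\varepsilon>0$ and $t\geqslant1$,
\[
c\,t^{-\theta}\leqslant\Pb(\bs M(t)=\bs0)\leqslant C_\varepsilon\,t^{-\theta+\varepsilon}.
\]
\item[(iii)] Under the same initial condition, $t^{-1/2}\log(1+|\bs M(t)|)$ converges in law to $(r/\bar\sigma)^{1/2}\max_{s\leqslant1}L(s)$.
\end{itemize}
Part {\rm(iii)} holds for every network with $\gamma=0$, drainable or not.
\end{theorem}

By (ii), $\theta$ does not depend on the choices made in constructing the blocks. The arrival rates affect it only through the set of accessible pairs. The proof uses three lemmas. The first couples the matrix product to $L$ in such a way that $\bs W$ keeps its Markov property.

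\begin{lemma}\label{couple}
We have $\max_bg_b=0$. The environment and $\bs W$ can be constructed together with a filtration $(\mathscr H_t)$ such that $\bs W$ is an $(\mathscr H_t)$-Brownian motion, block $l$ is $\mathscr H_{129l}$-measurable, and
\[
\|\log\rho_{\sigma_l}-L(l)\|_p\leqslant C_p(l+1)^{4/9}\qquad\text{for all }l\geqslant0,\ p\geqslant2.
\]
\end{lemma}

\begin{proof}
Write $R\lesssim x^\eta$ if $\|R\|_p\leqslant C_{p,\varepsilon}x^{\eta+\varepsilon}$ for all $p\geqslant2$ and $\varepsilon>0$. If polynomially many (in $x$) variables satisfy such a bound uniformly, then so does their maximum.

We use the following theorem of Zaitsev \cite{Zai}, in its coupling form. Let $S$ be a sum of independent centered random vectors, each of length at most $K$, and let $\delta>0$. Then $S$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that $\Pb(|S-\Gamma|>\delta)\leqslant C\ee^{-c\delta/K}$. The constants depend only on the dimension.

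{\it Step 1: approximation of $\bs Y$.} Divide the blocks $1,2,\ldots$ into consecutive intervals of lengths $h^7$, for $h=1,2,4,\ldots$. Divide each interval into $h$ groups of $h^6$ blocks, and each group into $h^2$ pieces of $h^4$ blocks. We treat the groups independently.

By Lemma~\ref{mom}, the centered value of $\bs Y$ on a piece is $\lesssim h^2$. Truncating it at $h^{2.05}$ and centering again changes it by less than any power of $h$, in every $L^p$. Apply Zaitsev's theorem with $\delta=h^{2.1}$ to the sum $S$ of the truncated vectors in a group. Since $S$ and $\Gamma$ have polynomially bounded moments, $S-\Gamma\lesssim h^{2.1}$. Also ${\rm Cov}\,\Gamma=h^6\Sigma+O(h^4)$.

Write $\Gamma=({\rm Cov}\,\Gamma)^{1/2}\bs\xi$ with $\bs\xi$ standard Gaussian, and let $h^3\Sigma^{1/2}\bs\xi$ be the increment of $\bs W$ over the group. The square root of positive semidefinite matrices is $\frac12$-H\"older continuous, so this increment differs from $\Gamma$ by $\lesssim h^2$. Complete $\bs W$ with independent Brownian bridges. Let $\mathscr H_t$ be generated by block $0$, by $\bs W$ on $[0,t]$, and by the blocks in the intervals that end by time $t$. The interval containing $l\geqslant1$ has length at most $128l$, so this filtration has the stated properties.

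A range of blocks within one interval contains at most $h$ full groups, each contributing an error $\lesssim h^{2.1}$. It involves $O(h^3)$ defects and centering errors, each $\lesssim1$. It also has at most two incomplete groups, on which both the centered $\bs Y$ and the increment of $\bs W$ are $\lesssim h^3$. Since $(0,l]$ meets $O(1+\log l)$ intervals, we obtain for $l\geqslant1$
\begin{equation}\label{sip}
\max_{j\leqslant k\leqslant l}\big|\bs Y(j,k)-(k-j)\bs g-\bs W(k)+\bs W(j)\big|\lesssim l^{31/70}.
\end{equation}

{\it Step 2: decomposition into paths.} Let $F_l$ be the maximum of $\sum_jY_{b_j}(l_{j-1},l_j)$ over all chains of strands, critical or not, and all integers $0=l_0\leqslant\cdots\leqslant l_m=l$. Put $\Delta^\star:=\max_{j\leqslant l}\Delta_j$. We claim that
\begin{equation}\label{paths}
|\log\rho_{\sigma_l}-F_l|\leqslant C(\Delta^\star+\log l).
\end{equation}
By Lemma~\ref{blocks}(iii), the row vectors $\bs1^{\rm T}\Pi_{\sigma_1}$ and $\bs1^{\rm T}B_1$ agree entrywise up to a factor $\ee^{3\Delta^\star}$. We may thus replace $\rho_{\sigma_l}$ by $\|B_1\cdots B_l\|$.

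An entry of this product is a sum over paths $n_0,\ldots,n_l$ with $\J(n_{j-1},n_j)=1$. By transitivity, a path never returns to a strand that it has left, and it visits each queue outside the strands at most once. So all but at most $N$ of its moves are within a strand. Classify the paths by the times and endpoints of the exceptional moves. There are at most $Cl^N$ classes. By \eqref{defect}, attaching the exceptional moves to adjacent stays in strands changes the values of $Y_b$ by at most $C\Delta^\star$. Each class therefore has weight at most $\exp(F_l+C\Delta^\star)$. This bound also covers paths that meet no strand, since these require $l\leqslant N$.

Conversely, take a maximizer in $F_l$ and discard its stays of length zero. Use the first block of each stay, other than the first stay, to pass from $b_{j-1}$ to $b_j$. All entries of that block on $b_{j-1}\times b_j$ are at least $\ee^{-\Delta^\star}$. Hence $\|B_1\cdots B_l\|\geqslant\exp(F_l-C\Delta^\star)$, and \eqref{paths} is proved.

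{\it Step 3: removal of the other strands.} By \eqref{sip} and \eqref{paths}, up to an error $\lesssim l^{31/70}$, $\log\rho_{\sigma_l}$ equals
\[
\max\sum_j\big(W_{b_j}(l_j)-W_{b_j}(l_{j-1})+g_{b_j}(l_j-l_{j-1})\big),
\]
with the maximum taken as in $F_l$. Dividing by $l$ and using \eqref{gam} gives $\max_bg_b=\bar\sigma\gamma/r=0$.

Let $W^\star(t):=\max_b\max_{s\leqslant t}|W_b(s)|$. Staying in one critical strand yields at least $-W^\star(l)$. A maximizer therefore spends a time of at most $CW^\star(l)\lesssim l^{1/2}$ in strands with $g_b<0$. Reassign those periods to a neighboring critical strand of the chain, or to any critical strand if the chain has none. This removes the negative drift terms. It changes the Brownian terms by $\lesssim l^{1/4}$, because $\max_{j<k\leqslant l}|\bs W(k)-\bs W(j)|/\sqrt{k-j}\lesssim l^0$. Allowing real switching times changes the maximum by $\lesssim l^0$. As $31/70<4/9$, the lemma follows. The case $l=0$ is covered by $|\log\rho_{\sigma_0}|\leqslant\Delta_0$.
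\end{proof}

From now on $\bs W$, $W^\star$ and $\Sigma$ refer to the critical strands only. The matrix $\Sigma$ may be singular. Drainability ensures that all coordinates of $\bs W$ can nevertheless decrease together.

\begin{lemma}\label{range}
If the network is drainable, there is a vector $\bs z$ such that every entry of $\bs v:=\Sigma\bs z$ is at least $1$.
\end{lemma}

\begin{proof}
Otherwise Gordan's theorem of the alternative gives a nonzero $\bs y\geqslant\bs0$ with $\Sigma\bs y=\bs0$. The function $F(j,l):=\sum_by_bY_b(j,l)$ is subadditive, and $|\E F(j,l)|\leqslant C_1$ by Lemma~\ref{mom}. By Lemma~\ref{blocks}(iv) there is an $l_0$ such that $\delta:=\Pb(F(0,l_0)\leqslant-3C_1-1)>0$.

Divide $(0,ml_0]$ into $m$ groups of $l_0$ blocks. The conditional expectation of $F(0,ml_0)$ given one group is at most the value of $F$ on that group plus $2C_1$. With probability at least $\delta$ it lies at least $1$ below its mean, so its variance is at least $\delta$. The groups are independent, and Bessel's inequality gives ${\rm Var}\,F(0,ml_0)\geqslant m\delta$. By Lemma~\ref{mom}, $\bs y^{\rm T}\Sigma\bs y\geqslant\delta/l_0$, a contradiction.
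\end{proof}

The coupling error will be absorbed by moving the barrier for $L$ by the amount
\[
f(t):=(1+t)^{7/15}-1.
\]
Note that $4/9<7/15<1/2$.

\begin{lemma}\label{bm}
Suppose that the network is drainable. There is a $\beta>0$ such that the following hold.
\begin{itemize}
\item[(i)] $q(T/s)\leqslant Cs^\beta q(T)$ for $T>0$ and $s\geqslant1$.
\item[(ii)] $\E(R\mid\zeta>T)\leqslant Ct^\beta\|R\|_2$ for $T>0$, $t\geqslant1$ and every $\mathscr H_t$-measurable $R\geqslant0$.
\item[(iii)] The limit $\theta$ exists in $[\frac12,\beta]$, and $q(T)\geqslant cT^{-\theta}$ for $T\geqslant1$.
\item[(iv)] For $T>0$, $x\geqslant1$ and $0<\varepsilon<1$,
\[
\Pb(L<1-f\text{ on }[0,T])\geqslant c\,q(T),\qquad\Pb(L<x+f\text{ on }[0,T])\leqslant C_\varepsilon\,q(T/x^2)^{1-\varepsilon}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By Brownian scaling, $\Pb(L<x\text{ on }[0,T])=q(T/x^2)$. Let $L^{(t)}$ be the functional \eqref{L} of $\bs W(t+\cdot)-\bs W(t)$, which is independent of $\mathscr H_t$. Then
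\begin{equation}\label{shift}
L^{(t)}(s)-W^\star(t)\leqslant L(t+s)\leqslant L(t)+L^{(t)}(s).
\end{equation}
The left inequality follows by extending the first stay back to time $0$, and the right one by splitting a maximizer at time $t$.

(i) Since $\bs v$ is in the range of $\Sigma$, with positive probability all coordinates of $\bs W(t)+2t\bs v$ stay within $1/(4N)$ of zero on $[0,1]$. On this event $L(t)\leqslant\frac12-2t$ for $t\leqslant1$. If also $L^{(1)}<2$ on $[0,T]$, then $\zeta>T$ by \eqref{shift}. Hence $q(T)\geqslant c\,q(T/4)$, and iteration gives (i). We also get $q(1)>0$, so $q(T)\geqslant c(1+T)^{-\beta}$.

(ii) For $T\leqslant2t$ the claim follows from the last bound. For $T>2t$, \eqref{shift} and (i) give
\[
\Pb(\zeta>T\mid\mathscr H_t)\leqslant q\Big(\frac{T-t}{(1+W^\star(t))^2}\Big)\leqslant C(1+W^\star(t))^{2\beta}q(T),
\]
and we apply the Cauchy--Schwarz inequality.

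(iii) Bound $W^\star(T)$ by the sum of the oscillations of $\bs W$ on $[2^{-j-1}T,2^{-j}T]$, $j\geqslant0$. The $j$-th oscillation is independent of the event $\{\zeta>2^{-j-1}T\}$, which contains $\{\zeta>T\}$. For fixed $p>\max(1,2\beta)$, Minkowski's inequality and (i) give
\[
\|W^\star(T)1\{\zeta>T\}\|_p\leqslant C\sum_{j\geqslant0}(2^{-j}T)^{1/2}\big(2^{j\beta}q(T)\big)^{1/p}\leqslant C\sqrt T\,q(T)^{1/p}.
\]
For $S,T\geqslant1$ we conclude from (i) and \eqref{shift} that
\[
q(TS)\leqslant Cq(T+TS)\leqslant Cq(S)\,\E\Big(\Big(1+\frac{(1+W^\star(T))^2}T\Big)^{\beta};\ \zeta>T\Big)\leqslant C_2\,q(T)q(S).
\]
So $x\mapsto\log(C_2q(\ee^x))$ is subadditive. By Fekete's lemma $\theta$ exists and $C_2q(T)\geqslant T^{-\theta}$. Part (i) gives $\theta\leqslant\beta$. Finally, $L\geqslant W_b$ for a critical strand $b$, and $\Sigma_{bb}>0$ by Lemma~\ref{range}. Hence $q(T)\leqslant CT^{-1/2}$.

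(iv) Replacing $\bs W$ by $\bs W+f\bs v$ raises $L(t)$ by at least $f(t)$. By the Cameron--Martin theorem, the law of the shifted process on $[0,T]$ has density
\[
D=\exp\Big(\int_0^Tf'(t)\,{\rm d}\langle\bs z,\bs W(t)\rangle-\tfrac12\bs z^{\rm T}\Sigma\bs z\int_0^Tf'(t)^2\,{\rm d}t\Big)
\]
with respect to the law of $\bs W$. Jensen's inequality gives
\[
\Pb(L<1-f\text{ on }[0,T])\geqslant\E(D;\zeta>T)\geqslant q(T)\exp\E(\log D\mid\zeta>T).
\]
Apply (ii) at time $1+t$ to $R=|\bs W(t)|1\{|\bs W(t)|>(1+t)^{0.51}\}$. The Gaussian tail bound yields $\E(|\bs W(t)|\mid\zeta>T)\leqslant C(1+t)^{0.51}$, uniformly in $T$. Since $f'$ is square integrable on $[0,\infty)$, integration by parts gives
\[
\E(|\log D|\mid\zeta>T)\leqslant C+Cf'(T)(1+T)^{0.51}+C\int_0^T|f''(t)|(1+t)^{0.51}\,{\rm d}t.
\]
This is bounded in $T$ because $7/15+0.51<1$, which proves the lower bound.

For the upper bound, shift by $-f\bs v$ instead. This lowers $L(t)$ by at least $f(t)$, and the density has all moments bounded uniformly in $T$. H\"older's inequality gives the claim.
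\end{proof}

\begin{proof}[Proof of Thm.~\ref{main}]
The statements about $\theta$ and $\E\zeta=\int_0^\infty q(t)\,{\rm d}t$ follow from Lemma~\ref{bm}(iii).

{\it Lower bound in} (ii). For $x\geqslant1$ and $j\geqslant0$, define
\[
\mathcal B_j(x):=\big\{\max\big(\Delta_0,\ \log\rho_{\sigma_j}+\Delta_{j+1}-L(j)\big)>x+\tfrac12f(j)\big\}.
\]
This event is $\mathscr H_{129(j+1)}$-measurable. By Lemmas~\ref{couple} and \ref{bm}(ii) and Markov's inequality,
\[
\sum_{j\geqslant0}\Pb(\mathcal B_j(x)\mid\zeta>l)\leqslant C_p\sum_{j\geqslant0}(j+1)^\beta\Big(\frac{(j+1)^{4/9}}{x+f(j)/2}\Big)^{p/2}.
\]
For large $p$ the right side is finite and tends to zero as $x\to\infty$. It does not depend on $l$. The event $\{L<1-f\text{ on }[0,l]\}$ is contained in $\{\zeta>l\}$ and has probability at least $cq(l)$. We can therefore fix $x$ such that, with probability at least $cq(l)/2$, this event occurs and none of the $\mathcal B_j(x)$ does. In that case \eqref{Ubound} gives
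\[
U_l\leqslant U_{\sigma_l}\leqslant\ee^x+\sum_{j\geqslant0}\ee^{1+x-f(j)/2}<\infty.
\]
By \eqref{easy} and Lemma~\ref{bm}(iii), $\Pb(M^{(l)}=0)\geqslant cl^{-\theta}$.

{\it Upper bound in} (ii). Choose an integer $K$ such that $\Pb(\sigma_l>Kl)$ decays exponentially, and let $0<\varepsilon<\frac12$. Inequality \eqref{hard} with $s=1$ and $x=\exp(l^\varepsilon)$ gives
\[
\Pb(M^{(Kl+k_0)}=0)\leqslant C\ee^{-cl^\varepsilon}+\Pb(\sigma_l>Kl)+\Pb(\log\rho_{\sigma_j}\leqslant l^\varepsilon\text{ for all }j\leqslant l).
\]
By Lemma~\ref{couple} and \eqref{shift}, outside an event of probability smaller than any power of $l$, we have $L(t)\leqslant\log\rho_{\sigma_j}+l^\varepsilon+f(j)$ for all $j\leqslant l$ and $t\in[j,j+1]$. Up to that error, the last probability is at most
\[
\Pb(L<3l^\varepsilon+f\text{ on }[0,l])\leqslant C_\varepsilon\,q(l^{1-2\varepsilon}/9)^{1-\varepsilon}.
\]
As $\varepsilon$ is arbitrary and $M^{(k)}$ is nondecreasing in $k$, we get $\Pb(M^{(k)}=0)\leqslant k^{-\theta+o(1)}$. Both bounds carry over to continuous time by monotonicity, because $T_{\lfloor rt/2\rfloor}\leqslant t\leqslant T_{\lceil2rt\rceil}$ outside an event of exponentially small probability.

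{\it Part} (i). The empty states $(\bs0,i)$ communicate. By (ii), the expected time spent in them is infinite exactly when $\theta\leqslant1$.

If $\theta\leqslant1$, the empty states are thus recurrent. Every accessible pair can be occupied when starting from an empty state, so every family dies out almost surely. From any initial state, the network therefore eventually coincides with a network started empty, and it is recurrent. It is null recurrent by Prop.~\ref{stab}(ii).

If $\theta>1$, the empty states are transient. They can be reached from every state $(\bs m,i)$. Indeed, by drainability and the irreducibility of $X$, there is a $t$ such that $|\bs m|\,\|\Phi(t)\|<1$ with positive probability. Given such an environment, with positive probability no initial family survives until $t$ and nobody arrives. Hence all states are transient, and $|\bs M(t)|\to\infty$.

{\it Part} (iii). Put $\bar L(l):=\max_{t\leqslant l}L(t)$, which has the law of $\sqrt l\,\bar L(1)$. By Lemma~\ref{couple} and \eqref{Ubound},
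\[
\log(1+U_{\sigma_l})\leqslant\bar L(l)+o_\Pb(\sqrt l),\qquad\log V_{\sigma_l}\geqslant\bar L(l)-o_\Pb(\sqrt l).
\]
By \eqref{easy} and Markov's inequality, $\log(1+M^{(k)})\leqslant\log(1+U_k)+O_\Pb(1)$. For $y,\varepsilon>0$, inequality \eqref{hard} with $s=\ee^{-y\sqrt k}$ and $x=\ee^{\varepsilon\sqrt k}$ gives
\[
\Pb\big(M^{(k+k_0)}\leqslant\ee^{y\sqrt k},\ V_k>\ee^{(y+\varepsilon)\sqrt k}\big)\to0.
\]
The sequences $U_k$, $V_k$ and $M^{(k)}$ are nondecreasing, and $\sigma_l/l\to\bar\sigma$. Hence $k^{-1/2}\log(1+M^{(k)})$ converges in law to $\bar\sigma^{-1/2}\bar L(1)$. Since $T_k/k\to1/r$, (iii) follows. This argument did not use drainability.
\end{proof}

\section{Parallel queues, tandem queues, balanced replication}\label{ex}

This section evaluates the criterion when there are few critical strands. It then shows what can happen without drainability.

\subsection{Few critical strands}
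For two critical strands, a quadratic martingale decides whether $\E\zeta$ is finite. In the parallel case this device is classical; see \cite{KP}.

\begin{proposition}\label{two}
Suppose that $\gamma=0$ and that the network is drainable.
\begin{itemize}
\item[(i)] If there is exactly one critical strand, the network is null recurrent.
\item[(ii)] If there are exactly two, and neither feeds the other, it is null recurrent when $\Sigma_{12}\geqslant0$ and transient otherwise.
\item[(iii)] If there are exactly two, and strand $2$ feeds strand $1$, it is null recurrent when $2\Sigma_{12}\geqslant\Sigma_{22}$ and transient otherwise.
\item[(iv)] If some three critical strands are pairwise uncorrelated, it is transient.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), $L$ is a nondegenerate Brownian motion and $\theta=\frac12$. In case (iv), $L$ dominates three independent nondegenerate Brownian motions, so $\theta\geqslant\frac32$.

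In case (ii), $L=\max(W_1,W_2)$, and we put $H:=(1-W_1)(1-W_2)$ and $\kappa:=\Sigma_{12}$. In case (iii), $L(t)=W_2(t)+\max_{s\leqslant t}(W_1(s)-W_2(s))$. Thus $L-W_1$ is the reflection at zero of $W_2-W_1$, and we put
\[
H:=(1-W_1)^2-(L-W_1)^2,\qquad\kappa:=2\Sigma_{12}-\Sigma_{22}.
\]
In both cases $H(t)-\kappa t$ is a martingale, $H(0)=1$, $H>0$ before $\zeta$, and $H(\zeta)=0$. Optional stopping gives
\[
0\leqslant\E H(\zeta\wedge t)=1+\kappa\,\E(\zeta\wedge t).
\]
If $\kappa<0$, it follows that $\E\zeta<\infty$. Conversely, if $\E\zeta<\infty$, then $W^\star(\zeta)$ is square integrable by Doob's inequality. Dominated convergence gives $0=1+\kappa\,\E\zeta$, so $\kappa<0$. Now apply Thm.~\ref{main}.
\end{proof}

\subsection{Parallel and tandem queues}
Take $I=1$ and two queues with service rates $\mu_1,\mu_2>0$, both with external arrivals. Queue $n$ alone is doubled at rate $\alpha_n$, and both are doubled together at rate $\alpha$. In the parallel system all clients leave after service. In the tandem system, those served at queue $2$ join queue $1$. Both systems are drainable. Their matrices are triangular, so
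\[
\omega=\max_n(\alpha_n+\alpha-\mu_n),\qquad\gamma=\max_n\big((\alpha_n+\alpha)\log2-\mu_n\big).
\]
Suppose that both queues are critical, that is, $\mu_n=(\alpha_n+\alpha)\log2$ for $n=1,2$. We may take $\sigma_l=l$, and each queue is a strand. The increments of $Y_n$ are $\log A_k(n,n)-\mu_n\tau_k$, which gives
\[
\Sigma=\frac{(\log2)^2}r\begin{pmatrix}\alpha_1+\alpha&\alpha\\ \alpha&\alpha_2+\alpha\end{pmatrix}.
\]
By Prop.~\ref{two}, the parallel system is always null recurrent; for $\alpha=0$ it has $\theta=1$. The tandem system is null recurrent if $\alpha\geqslant\alpha_2$ and transient if $\alpha<\alpha_2$. In words, it is recurrent exactly when at least half of the doublings of the upstream queue also double the downstream queue.

Three identical critical queues in parallel, doubled independently, are transient by Prop.~\ref{two}(iv). Adding a transition that permutes them cyclically does not change the law of the total population. So a critical network can be transient even if clients can get from every queue to every other one.

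\subsection{Balanced replication}
Take $I=1$ and $N=2$. Clients arrive at queue $2$ at rate $\lambda$ and receive no service there. In queue $1$ we have $\mu_{12}=\mu_{10}=\frac12$. At rate $1$ the population is multiplied by
\[
A=\begin{pmatrix}1&2\\0&0\end{pmatrix}.
\]
Then $(1,2)\Phi(t)=(1,2)$ for all $t$, so $\gamma=0$ and the network is not drainable.

Observe the network just after a multiplication, and number the preceding periods between multiplications backwards. Their lengths $\tau_j$ are standard exponential. Let $u_j$ be the conditional probability that a client in queue $1$ at the start of period $j$ has descendants at the time of observation. Then $u_0=1$ and $u_j=u_{j-1}-p_ju_{j-1}^2$, where $p_j:=(1-\ee^{-\tau_j})/2$. It follows that $p_j\leqslant1/u_j-1/u_{j-1}\leqslant1$. Hence $u_j\geqslant1/(j+1)$, and $\E u_j\leqslant C/(j+1)$ by Hoeffding's inequality. A network started empty is empty after $k$ periods with probability
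\[
\E\exp\Big(-\lambda\sum_{j=1}^k\tau_j(2u_{j-1}-u_{j-1}^2)\Big).
\]
This is at most $\prod_{j\leqslant k}(1+\lambda/j)^{-1}=O(k^{-\lambda})$. By Jensen's inequality it is at least $(\ee k)^{-C\lambda}$, with $C$ not depending on $\lambda$. Every state leads to the empty state. The network is therefore transient for $\lambda>1$ and recurrent for small $\lambda$, much like a critical Galton--Watson process with immigration \cite{Pak}. Without drainability, no criterion that ignores the size of the arrival rates can be correct.

\section{Discussion and concluding remarks}\label{disc}

For drainable networks, the sufficient condition $\omega<0$ of \cite{FMP} has been replaced by a complete classification in terms of $\gamma$ and $\theta$. On the boundary $\gamma=0$, recurrence is determined by the covariance matrix of the critical strands and by the order in which they feed each other.

\vb

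{\it Future research.} For networks with $\gamma=0$ that are not drainable, we have proved the absence of a stationary distribution and the limit law in Thm.~\ref{main}(iii), but no recurrence criterion. By the last example, such a criterion has to involve the arrival rates. For drainable networks we expect that the factor $t^\varepsilon$ in Thm.~\ref{main}(ii) can be removed, but we have not proved this. Finally, we have no general closed form for $\theta$, and explicit conditions for $\theta\leqslant1$ with three or more critical strands would be useful.

\end{document}
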